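# CENTERS OF LOGARITHMICALLY HOMOGENEOUS BARRIERS IN FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Kalantari's theory of scaling dualities, a logarithmically homogeneous barrier $F$ for a cone $K$ scales each interior point $d$ to the point $e_d=\nabla^2F(d)^{1/2}d$. Over a symmetric cone with its standard barrier and inner product, $e_d$ is a constant vector, the *center*. We determine all barriers that have a center, among those that are locally strongly convex and have a locally Lipschitz gradient. Such a barrier with center $e$ exists if and only if $e$ is interior to $K$ and to $K^*$, and the orthogonal projection $e_G$ of $e$ onto the span of each face $G$ satisfies $e_G\in G$ and $e-e_G\in K^*$. The barrier is then unique up to a constant and has an explicit spectral formula. It is of class $C^3$ only if $K$ is symmetric and $F$ is a weighted log-determinant. For $C^3$ barriers, two scalar consequences of the center identity already force this conclusion. Three derivatives cannot be replaced by two: a polyhedral cone has a $C^2$ barrier with center $e$ exactly when each $e_G$ lies in the relative interior of $G$. A multiple of that barrier is self-concordant in the $C^2$ sense, and its scaling operators are piecewise linear in $d$.

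**Key words.** scaling equation, operator-cone, logarithmically homogeneous barriers, self-concordance, symmetric cones, Euclidean Jordan algebras, polyhedral cones

**AMS subject classifications.** 90C25, 90C51, 52A20, 17C20

## 1. Introduction

Let $K$ be a pointed closed convex cone with nonempty interior $K^\circ$ in a Euclidean space $E$, and let $F$ be a logarithmically homogeneous barrier for $K$. Kalantari [12] attaches to each $d\in K^\circ$ the operator $D=\nabla^2F(d)^{-1/2}$ and calls the family of these operators an *operator-cone*. His scaling equation and scaling dualities are expressed through the *induced center* $e_d=D^{-1}d$. Over the nonnegative orthant $e_d$ is the vector of ones, and over the semidefinite cone it is the identity matrix. He points out that for symmetric cones it does not depend on $d$.

In this paper we consider the converse. Call $e$ a *center* of $F$ if

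$$\nabla^2F(d)^{1/2}\,d=e,\qquad d\in K^\circ. \tag{1.1}$$

Which cones have a barrier with a center, and what are these barriers? We have not found this question in the literature.

The answer depends on the smoothness allowed. Normal barriers are by definition of class $C^3$, and among them a center exists, for a suitable inner product, exactly for the self-scaled barriers of symmetric cones. Among $C^2$ barriers there are many other examples, including one on the cone over each regular polytope. Both facts follow from the *Center Theorem*, which solves (1.1) among all locally strongly convex barriers with locally Lipschitz gradient. It says that (1.1) is solvable precisely when $e$ satisfies an elementary condition relative to the faces of $K$, and it gives the solution.

The main difficulty is necessity. Equation (1.1) is a nonlinear condition at one point at a time, and it provides no automorphisms, self-duality, or algebra. We show that it makes the Hessian satisfy a Riccati equation for a degenerate second-order operator. Applied to the vectors $D^je$, this equation produces a sequence of Cauchy-Schwarz inequalities, each of which turns out to be an equality. A spectral theorem for $K$ follows.

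In § 2 we give background and examples. In § 3 we give the definitions and state three main theorems. The Center Theorem is proved in § 4 and § 5, the Rigidity Theorem in § 6, and the Polyhedral Theorem in § 7.

## 2. History, significance, and examples of centers

**2.1. The scaling equation.** For a quadratic form $\frac12\langle x,Qx\rangle$ and no subspace constraint, the scaling equation of [12] reads $DQDe_d=e_d$. In general both $D$ and $e_d$ vary with the unknown $d$. When $F$ has a center, the equation takes the form $DQDe=e$ of classical matrix scaling, with a prescribed right-hand side.

The choice of the symmetric square root matters. If $D$ is only required to satisfy $D^T\nabla^2F(d)D=I$, then $\|D^{-1}d\|$ is constant, so composing $D$ with an orthogonal map always makes $D^{-1}d$ constant. Thus (1.1) is a property of $F$ together with the inner product of $E$.

**2.2. An example.** Let $K=\{(t,u_1,u_2):|u_1|+|u_2|\le t\}$, with inner product $tt'+2u_1u_1'+2u_2u_2'$. Let $a_1\ge a_2$ be the numbers $|u_1|,|u_2|$ in order, and put

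$$F=-3\ln(t-a_1-a_2)-2\ln(t+2a_1)-\ln(t-a_1+3a_2).$$

We will see in § 7 that this function is $C^2$, is self-concordant in the $C^2$ sense, and has center $(\sqrt6,0,0)$. Its cone is not homogeneous.

**2.3. Related work.** Self-scaled barriers were introduced by Nesterov and Todd [16], and their cones were identified with the symmetric cones by Güler [8]. By the classification of Hauser and Güler [9], they are exactly the functions $c-\sum_k a_k\ln\det x_k$ with $a_k\ge1$, where the $x_k$ are the components of $x$ in the simple ideals of a Euclidean Jordan algebra. Symmetric cones have also been characterized by parallelism of a cubic form (Hildebrand [10]) and by gauge-reversing maps (Walsh [19]). Barnum and Hilgert [3] obtain Jordan algebras from spectrality together with strong symmetry. None of these hypotheses is available from (1.1), and § 2.2 shows that (1.1) alone does not imply symmetry.

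Spectral theories built from faces go back to Alfsen and Shultz [2], where a Jordan algebra appears when spectral squaring is quadratic. We use that idea in § 6, together with the passage from power-associativity to the Jordan identity due to Jordan, von Neumann, and Wigner [11]. In § 4 we derive convexity and gradients of trace functions from a Fan-type inequality, in the manner of Lewis [14]; see Gowda [7] for an axiomatic treatment of that inequality. These works start from a spectral structure or from axioms for one, whereas here it must be recovered from a differential equation. The technique of § 5, differentiating the equation and isolating a square, is in the tradition of Bernstein and Bochner.

## 3. Mathematical preliminaries

Throughout, $\dim E=n$, and $K^*$ is the dual cone with respect to the given inner product. The faces of $K$ include $\{0\}$ and $K$. Relative interior is denoted by $\operatorname{ri}$.

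**3.1. Barriers and centers.**

DEFINITION 3.1. *A differentiable convex function $F:K^\circ\to\mathbb R$ is an "admissible barrier" if*

(1) *for some $\theta>0$, $F(tx)=F(x)-\theta\ln t$ for all $x\in K^\circ$ and $t>0$;*

(2) *$F(x)\to\infty$ as $x$ approaches a boundary point of $K$;*

(3) *locally, $F$ is strongly convex and $\nabla F$ is Lipschitz.*

Every $C^2$ logarithmically homogeneous barrier with positive definite Hessian is admissible. This includes the $\theta$-normal barriers of [15], [12]. We write

$$s=-\nabla F,\qquad H=\nabla^2F,\qquad D=H^{-1/2}.$$

By Rademacher's theorem $H$ exists almost everywhere. It is symmetric, and locally $aI\preceq H\preceq bI$ for some $a,b>0$. As usual, homogeneity and strict convexity give

$$\langle s(x),x\rangle=\theta,\qquad H(x)x=s(x),\qquad s(x)\in (K^*)^\circ. \tag{3.1}$$

DEFINITION 3.2. *A vector $e$ is a "center" of the admissible barrier $F$ if $H(x)^{1/2}x=e$ for almost every $x\in K^\circ$.*

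If $F$ is $C^2$, this holds at every point. For $a>0$, the barrier $aF$ has center $\sqrt a\,e$.

**3.2. Well-centered cones.** For a face $G$, let $P_G$ be the orthogonal projection onto its span, and let $e_G=P_Ge$.

DEFINITION 3.3. *The cone $K$ is "well-centered at $e$" if $e\in K^\circ\cap(K^*)^\circ$ and, for every face $G$,*

$$e_G\in G,\qquad e-e_G\in K^*.$$

Fix $e\in K^\circ\cap(K^*)^\circ$. A *component* of $e$ is a vector $p\in K$ with $e-p\in K^*$ and $\langle p,e-p\rangle=0$. For components $p,p'$ we have $\langle p,e-p'\rangle\ge0$. Hence

$$\langle p,e\rangle=\|p\|^2,\qquad \langle p,p'\rangle\le\min\{\|p\|^2,\|p'\|^2\}. \tag{3.2}$$

DEFINITION 3.4. *A "frame" is a sequence $c_1,\dots,c_r$ of nonzero, mutually orthogonal vectors with sum $e$, whose partial sums $p_i=c_1+\dots+c_i$ are components. Its "weights" are $m_i=\|c_i\|^2$. A "spectral decomposition" of $x\in E$ is an expression $x=\sum\lambda_ic_i$ in a frame, with "eigenvalues" $\lambda_1\ge\dots\ge\lambda_r$.*

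Equivalently, a frame consists of the nonzero successive differences of a sequence of components $0=p_0,p_1,\dots,p_r=e$ with

$$\langle p_i,e-p_j\rangle=0\qquad(i\le j). \tag{3.3}$$

The $c_i$ themselves need not lie in $K$. Summation by parts gives

$$x=\lambda_re+\sum_{i<r}(\lambda_i-\lambda_{i+1})p_i=\lambda_1e-\sum_{i<r}(\lambda_i-\lambda_{i+1})(e-p_i). \tag{3.4}$$

**3.3. Summary of the results.**

THEOREM 3.5. (Center Theorem) *The cone $K$ has an admissible barrier with center $e$ if and only if it is well-centered at $e$. In that case every vector has a spectral decomposition, $\theta=\|e\|^2$, and the barrier is given by*

$$F(x)=F(e)-\sum_i m_i\ln\lambda_i \tag{3.5}$$

*for any spectral decomposition $x=\sum\lambda_ic_i$ of $x\in K^\circ$.*

THEOREM 3.6. (Rigidity Theorem) *Let $F$ be an admissible barrier and $e\in K^\circ$. The following are equivalent.*

(a) *$e$ is a center of $F$, and $F(e+u)$ equals a polynomial in $u$ up to an error $o(\|u\|^3)$.*

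(b) *$F$ is $C^3$, and for all $x\in K^\circ$,*

$$\langle e,H(x)e\rangle=\|\nabla F(x)\|^2,\qquad \langle e,H(x)^{-1}e\rangle=\|x\|^2. \tag{3.6}$$

(c) *$E$ has a Jordan product with identity $e$ for which the given inner product is associative, $K$ is the cone of squares, and $F(x)=F(e)-\langle e,\ln x\rangle$.*

*In particular, a normal barrier has a center for some inner product if and only if it is self-scaled.*

The identities (3.6) say that $F$ and its conjugate barrier both solve the scalar equation $\partial_e^2f=\|\nabla f\|^2$.

Following Renegar [17], we call a $C^2$ barrier *self-concordant in the $C^2$ sense* if, whenever $x\in K^\circ$ and $\rho=\langle y-x,H(x)(y-x)\rangle^{1/2}<1$, we have $y\in K^\circ$ and

$$(1-\rho)^2H(x)\preceq H(y)\preceq(1-\rho)^{-2}H(x). \tag{3.7}$$

THEOREM 3.7. (Polyhedral Theorem) *A polyhedral cone $K$ has an admissible $C^2$ barrier $F$ with center $e$ if and only if $e_G\in\operatorname{ri}G$ for every face $G$. In that case each $x\in K^\circ$ is uniquely a sum $\sum\delta_Ge_G$, with positive coefficients, over a chain of nonzero faces, and*

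$$D(x)=\sum\delta_GP_G. \tag{3.8}$$

*Moreover, if $\gamma$ is the minimum of $\|e_{G'}\|^2-\|e_G\|^2$ over pairs of faces $G\subsetneq G'$, then $F/\gamma$ is self-concordant in the $C^2$ sense, with parameter $\|e\|^2/\gamma$.*

We do not determine which nonpolyhedral well-centered cones make (3.5) a $C^2$ function. The main implications are shown below.

[well-centered cone] ⟹ [spectral decomposition and Fan-type inequality] ⟹ [barrier with a center]

[center] ⟹ [Riccati equation for $H$] ⟹ [differentiation rules for $D^je$] ⟹ [frames] ⟹ [well-centered cone]

[frames and a cubic Taylor term] **or** [$C^3$ and (3.6)] ⟹ [$x\circ s(x)=e$] ⟹ [Jordan algebra]

FIG. 1. Dependence of the main results.

## 4. Construction of the barrier over a well-centered cone

In this section $K$ is well-centered at $e$, and $\theta=\|e\|^2$.

LEMMA 4.1. *Every $x\in E$ has a spectral decomposition. In any such decomposition,*

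$$\lambda_r=\max\{t:x-te\in K\},\qquad \lambda_1=\min\{t:te-x\in K^*\}. \tag{4.1}$$

*Proof.* Adding a multiple of $e$ shifts all eigenvalues equally, so for existence we may assume $x\in K^\circ$. Start with $y=x$. While $y\neq0$, let $G$ be the face with $y\in\operatorname{ri}G$. Since $\langle e_G,y\rangle=\langle e,y\rangle>0$, the vector $e_G\in G$ is nonzero. Thus $\delta=\max\{t:y-te_G\in G\}$ is positive and finite. Replace $y$ by $y-\delta e_G$, which lies in a smaller face.

The process ends with $x=\sum_{i=1}^r\delta_ie_{G_i}$, where $\delta_i>0$ and $\{0\}=G_0\subsetneq\dots\subsetneq G_r=K$. The $e_{G_i}$ are components satisfying (3.3). Their nonzero differences give a spectral decomposition with $\lambda_i=\delta_i+\dots+\delta_r$.

In any decomposition, (3.4) shows that $x-\lambda_re\in K$. This vector is orthogonal to $c_r\in K^*$, and $\langle c_r,e\rangle>0$, so no larger multiple of $e$ can be subtracted. The second formula follows in the same way, using $c_1\in K$. □

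Thus the extreme eigenvalues are continuous functions of $x$, and $K^\circ=\{x:\lambda_r>0\}$.

LEMMA 4.2. *Let $x=\sum\lambda_ic_i$ and $y=\sum\lambda'_jc'_j$ be spectral decompositions. Let $f$ be $C^2$, with $a\le f''\le b$, on an interval containing all their eigenvalues. Put $g=\sum f'(\lambda_i)c_i$. Then*

$$\frac a2\|y-x\|^2\le\sum m'_jf(\lambda'_j)-\sum m_if(\lambda_i)-\langle g,y-x\rangle\le\frac b2\|y-x\|^2. \tag{4.2}$$

*Proof.* The middle expression is linear in $f$, and equals $\frac12\|y-x\|^2$ for $f(t)=t^2/2$. It therefore suffices to show that it is nonnegative for convex $f$.

Associate with the decomposition of $x$ the step function on $(0,\theta)$

$$\Lambda_x=\lambda_r+\sum_{i<r}(\lambda_i-\lambda_{i+1})\mathbf 1_{(0,\|p_i\|^2)}.$$

It takes the value $\lambda_i$ on the interval $(\|p_{i-1}\|^2,\|p_i\|^2)$, of length $m_i$. Expanding by (3.4) and applying (3.2) term by term gives

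$$\langle x,y\rangle\le\int_0^\theta\Lambda_x\Lambda_y. \tag{4.3}$$

Since $f'$ is nondecreasing, $\sum f'(\lambda_i)c_i$ is a spectral decomposition of $g$, with step function $f'(\Lambda_x)$. Also $\langle g,x\rangle=\int f'(\Lambda_x)\Lambda_x$. Applying (4.3) to $g$ and $y$,

$$\langle g,y-x\rangle\le\int f'(\Lambda_x)(\Lambda_y-\Lambda_x)\le\int f(\Lambda_y)-\int f(\Lambda_x).\qquad\square$$

Taking $y=x$ shows that $\operatorname{tr}f(x)=\sum m_if(\lambda_i)$ does not depend on the decomposition. By (4.1) and (4.2), this function is differentiable, and

$$\nabla\operatorname{tr}f(x)=\sum f'(\lambda_i)c_i. \tag{4.4}$$

PROPOSITION 4.3. *The function $F(x)=-\sum m_i\ln\lambda_i$ is an admissible barrier with center $e$.*

*Proof.* Condition (1) of Definition 3.1 holds because $\sum m_i=\theta$. Condition (3) follows from (4.2), since locally the eigenvalues stay in a compact subinterval of $(0,\infty)$.

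For (2), let the ball of radius $\kappa$ about $e$ lie in $K$. As $c_r\in K^*$, we have $m_r=\langle e,c_r\rangle\ge\kappa\sqrt{m_r}$, so $m_r\ge\kappa^2$. As $x$ approaches a boundary point, $\lambda_r\to0$ while $\lambda_1$ stays bounded. Hence $F(x)\to\infty$.

Finally, suppose $H(x)$ exists. Merge terms so that the eigenvalues of $x$ are distinct. For small $|t|$, the vector $x+tc_i$ then has a spectral decomposition in the same frame. Differentiating $s=\sum c_i/\lambda_i$ gives $H(x)c_i=\lambda_i^{-2}c_i$. Therefore $H(x)^{1/2}x=\sum c_i=e$. □

## 5. Proof of the Center Theorem

It remains to prove necessity and formula (3.5).

**5.1. A Riccati equation for the Hessian.** In this subsection we assume only that $F$ is admissible and that $e$ is a vector with

$$\langle e,He\rangle=\|s\|^2\quad\text{almost everywhere}. \tag{5.1}$$

Derivatives are taken in the sense of distributions on $K^\circ$, and a dot denotes the derivative in the direction $e$. For $g\in L^\infty_{\rm loc}$ put

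$$\partial_sg=\operatorname{div}(gs)-g\operatorname{div}s,\qquad Lg=\ddot g+2\partial_sg.$$

Let $\mathcal A=\{g\in L^\infty_{\rm loc}:Lg\in L^1_{\rm loc}\}$. Vectors and matrices are treated entrywise.

Write $g_\epsilon$ for a standard mollification of $g$. We use the commutator lemma of DiPerna and Lions [5, Lemma II.1]: for a locally Lipschitz vector field $s$ and $g\in L^\infty_{\rm loc}$,

$$\partial_s(g_\epsilon)-(\partial_sg)_\epsilon\to0\quad\text{in }L^1_{\rm loc}. \tag{5.2}$$

LEMMA 5.1. (i) *If $g\in\mathcal A$, then $\dot g\in L^2_{\rm loc}$.*

(ii) *Let $g=(g_1,\dots,g_k)$ have entries in $\mathcal A$. Suppose that locally its values lie in a compact convex set near which $\Phi$ is $C^2$. Then $\Phi(g)\in\mathcal A$, the ordinary chain rule holds for the dot, and*

$$L\Phi(g)=\sum_a\Phi_a(g)Lg_a+\sum_{a,b}\Phi_{ab}(g)\dot g_a\dot g_b.$$

(iii) *If $g,h$ are continuous and $\partial_sg=h$, then $\frac d{dt}g(x(t))=h(x(t))$ along every solution of $x'=s(x)$.*

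*Proof.* If $g\in\mathcal A$, then $Lg_\epsilon\to Lg$ in $L^1_{\rm loc}$ by (5.2). Integrating $L(g_\epsilon^2)=2g_\epsilon Lg_\epsilon+2\dot g_\epsilon^2$ against a smooth cutoff $\chi\ge0$ gives

$$2\int\chi\dot g_\epsilon^2=\int g_\epsilon^2\big(\ddot\chi-2\operatorname{div}(\chi s)\big)-2\int\chi g_\epsilon Lg_\epsilon.$$

The right side is bounded as $\epsilon\to0$. This proves (i), and consequently $\dot g_\epsilon\to\dot g$ in $L^2_{\rm loc}$. The formulas of (ii) hold for $g_\epsilon$. They pass to the limit because, in addition, $g_\epsilon\to g$ almost everywhere and locally boundedly.

For (iii), let $X_t$ be the local flow of $s$. Then

$$g_\epsilon(X_tx)-g_\epsilon(x)=\int_0^t(\partial_sg_\epsilon)(X_\sigma x)\,d\sigma.$$

The maps $X_\sigma$ are locally bi-Lipschitz, uniformly for bounded $\sigma$, and $\partial_sg_\epsilon\to h$ in $L^1_{\rm loc}$. Hence the limiting identity holds for almost every $x$. By continuity it holds for every $x$. □

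LEMMA 5.2. *We have $H\in\mathcal A$ and $LH=2H^2$. If $w\in\mathcal A$ is a vector field and $v=H^{-1}w$, then $v\in\mathcal A$ and*

$$Lw=2Hw+2\dot H\dot v+HLv, \tag{5.3}$$

$$L\langle w,v\rangle=2\langle Lw,v\rangle-2\|w\|^2+2\langle\dot v,H\dot v\rangle. \tag{5.4}$$

*Proof.* Equation (5.1) says $\ddot F=\|s\|^2$, and $\nabla\|s\|^2=-2Hs$. Differentiate once more, in orthonormal coordinates, using $\partial_kH_{il}=\partial_lH_{ik}$:

$$\ddot H_{ik}=-2\sum_l\partial_k(H_{il}s_l)=-2\sum_ls_l\,\partial_lH_{ik}+2(H^2)_{ik}.$$

The products make sense because $H$ is locally bounded and $s$ is locally Lipschitz. The product rule is justified by approximating the factor $s_l$ by smooth functions in $W^{1,1}_{\rm loc}$. Thus $LH=2H^2$.

Lemma 5.1 now gives $v\in\mathcal A$, and (5.3) is the product rule for $w=Hv$. Take the inner product of (5.3) with $v$ and substitute $\dot Hv=\dot w-H\dot v$. This yields

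$$\langle w,Lv\rangle+2\langle\dot w,\dot v\rangle=\langle Lw,v\rangle-2\|w\|^2+2\langle\dot v,H\dot v\rangle.$$

Adding $\langle Lw,v\rangle$ to both sides gives (5.4). □

**5.2. Powers of a point.** For the rest of § 5, assume that $e$ is a center of $F$. For integers $j$ define

$$v_j=D^je,\qquad \tau_j=\langle e,D^je\rangle.$$

Then, almost everywhere,

$$v_1=x,\quad v_0=e,\quad v_{-1}=s,\quad Hv_j=v_{j-2},\quad\langle v_i,v_j\rangle=\tau_{i+j}. \tag{5.5}$$

In particular $\|e\|^2=\langle x,s\rangle=\theta$. Both identities (3.6) hold almost everywhere, their common values being $\tau_{-2}$ and $\tau_2$. So § 5.1 applies, and every $v_j$ lies in $\mathcal A$. The next result shows that $v_j$ behaves like the $j$-th power of $x$.

PROPOSITION 5.3. *For all $j\ge0$,*

$$\dot v_j=jv_{j-1},\qquad Lv_j=j(j+1)v_{j-2},\qquad\partial_sv_j=jv_{j-2}. \tag{5.6}$$

*Proof.* The third formula follows from the first two. Those two are immediate for $j=0,1$. The first also holds for $j=-1$, since $\dot s=-He$.

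Let $j\ge0$ and assume the formulas up to $j+1$. We apply Lemma 5.2 with $w=v_j$ and $v=v_{j+2}$. By (5.5), $\langle w,v\rangle=\|v_{j+1}\|^2$, so

$$L\langle w,v\rangle=2\langle v_{j+1},Lv_{j+1}\rangle+2\|\dot v_{j+1}\|^2=2(j+1)(2j+3)\tau_{2j}.$$

Since $\langle Lw,v\rangle=j(j+1)\tau_{2j}$ and $\|w\|^2=\tau_{2j}$, equation (5.4) gives

$$\langle\dot v,H\dot v\rangle=(j+2)^2\tau_{2j}.$$

Next, differentiating $\langle v,v_{j-1}\rangle=\langle v_{j+1},v_j\rangle$ gives

$$\langle\dot v,Hv_{j+1}\rangle=\langle\dot v,v_{j-1}\rangle=(2j+1)\tau_{2j}-(j-1)\tau_{2j}=(j+2)\tau_{2j}.$$

Finally $\langle v_{j+1},Hv_{j+1}\rangle=\tau_{2j}$. Therefore $z=\dot v-(j+2)v_{j+1}$ satisfies $\langle z,Hz\rangle=0$, and so $\dot v=(j+2)v_{j+1}$.

Differentiating $Hv_{j+1}=v_{j-1}$ gives $\dot Hv_{j+1}=-2v_{j-2}$. Substituting in (5.3),

$$HLv=\big(j(j+1)-2+4(j+2)\big)v_{j-2}=(j+2)(j+3)v_{j-2}.$$

Applying $H^{-1}$ completes the induction. □

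**5.3. Recovery of the frames.**

LEMMA 5.4. *The center lies in $K^\circ\cap(K^*)^\circ$.*

*Proof.* Almost everywhere, $s-x=(H-I)x=(H^{1/2}+I)(e-x)$. Hence $\|e-x\|\le\|s(x)-x\|$, and by continuity this holds on all of $K^\circ$. The function $F(x)+\frac12\|x\|^2$ attains its minimum at some $x_0\in K^\circ$, where $s(x_0)=x_0$. Thus $e=x_0=s(x_0)$, and (3.1) applies. □

LEMMA 5.5. *For each $x\in K^\circ$ there are unique numbers $\lambda_1>\dots>\lambda_r>0$ and nonzero, mutually orthogonal vectors $c_i$ with sum $e$ such that*

$$x=\sum\lambda_ic_i,\qquad s(x+te)=\sum\frac{c_i}{\lambda_i+t}\quad(t\ge0). \tag{5.7}$$

*The function $x\mapsto\sum\lambda_i^jc_i$ is continuous and equals $v_j$ almost everywhere. Moreover,*

$$F(x)=F(e)-\sum\|c_i\|^2\ln\lambda_i. \tag{5.8}$$

*Proof.* Integrate $\dot v_j=jv_{j-1}$ along lines parallel to $e$. For almost every $x$ and almost every $t\ge0$ we get

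$$D(x+te)^je=(D(x)+tI)^je\qquad\text{for all }j\ge0.$$

Choose a polynomial that agrees with $1/\lambda$ on the spectra of both operators. It follows that $s(x+te)=(D(x)+tI)^{-1}e$, and by continuity this holds for every $t\ge0$. Call $x$ *good* if it has this property and $D(x)e=x$. Almost every point is good.

Given any $x\in K^\circ$, take good points $x_k\to x$ and let $B$ be a limit point of $D(x_k)$. Then $B$ is symmetric positive definite, $Be=x$, and $s(x+te)=(B+tI)^{-1}e$. The nonzero projections of $e$ onto the eigenspaces of $B$ give (5.7). Uniqueness is the uniqueness of partial fractions.

In particular $B^je=\sum\lambda_i^jc_i$ depends only on $x$. So $v_j$ has this limit along good points at every $x\in K^\circ$, which makes the limit a continuous function.

Finally, $\frac d{dt}F(x+te)=-\sum\|c_i\|^2/(\lambda_i+t)$. Since $F(x+te)+\theta\ln t\to F(e)$ as $t\to\infty$, integration gives (5.8). □

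We call (5.7) the *resolution* of $x$, and from now on use the continuous versions of the $v_j$.

LEMMA 5.6. *Let $x=\sum_{i=1}^r\lambda_ic_i$ be a resolution, and let $C=\{\mu\in\mathbb R^r:\mu_1>\dots>\mu_r>0\}$. For every $\mu\in C$, the point $\sum\mu_ic_i$ lies in $K^\circ$, and this expression is its resolution.*

*Proof.* Let $C_0$ be the set of $\mu\in C$ with the stated property. It contains $\lambda$. We claim that $C_0$ is invariant under the forward and backward flows, within $C$, of the vector fields

$$V=(1,\dots,1),\qquad W=(1/\mu_1,\dots,1/\mu_r).$$

Take $\mu\in C_0$, and let $y(t)$ be the maximal solution in $K^\circ$ of $y'=s(y)$ with $y(0)=\sum\mu_ic_i$. By (5.6) and Lemma 5.1(iii), $\frac d{dt}v_{2k}(y(t))=2k\,v_{2k-2}(y(t))$. Induction on $k$ gives

$$v_{2k}(y(t))=\sum(\mu_i^2+2t)^kc_i\qquad(k\ge0).$$

A finitely supported vector-valued measure is determined by its moments. Hence the resolution of $y(t)$ is $\sum(\mu_i^2+2t)^{1/2}c_i$. By (5.8), $y(t)$ stays in a compact subset of $K^\circ$ while $t$ stays in a compact subset of $(-\mu_r^2/2,\infty)$. So the solution exists on that whole interval, which proves the claim for $W$. The same argument with $y'=e$ and $\dot v_j=jv_{j-1}$ proves it for $V$.

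Repeated brackets of $V$ with $W$ give nonzero multiples of $(\mu_1^{-k},\dots,\mu_r^{-k})$ for all $k\ge1$. By Vandermonde's determinant these span $\mathbb R^r$ at each point of $C$. The Chow-Rashevskii theorem [1, Chapter 5] states that, under this condition, any two points of a connected manifold are joined by finitely many arcs of integral curves of the given fields, traversed in either direction. Hence $C_0=C$. □

*Proof of Theorem 3.5.* Sufficiency is Proposition 4.3. For necessity, consider any resolution. Letting $\mu\to(1,\dots,1,0,\dots,0)$ in Lemma 5.6 shows that its partial sums $p_i$ lie in $K$. Also $\sum c_i/\mu_i=s(\sum\mu_ic_i)\in K^*$. Letting $(1/\mu_i)\to(0,\dots,0,1,\dots,1)$ shows that $e-p_i\in K^*$. Thus every resolution is a spectral decomposition.

Let $G\ne K$ be a face and $y\in\operatorname{ri}G$. Subtracting $e$ from the resolution of $y+e$ gives a spectral decomposition $y=\sum\lambda_ic_i$ with distinct eigenvalues. We have $\lambda_rm_r=\langle y,c_r\rangle\ge0$. If $\lambda_r$ were positive, (3.4) would put $y$ in $K^\circ$. So $\lambda_r=0$.

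By (3.4), $y$ is then a positive combination of $p_1,\dots,p_{r-1}\in K$, so $p_{r-1}\in G$. The vector $e-p_{r-1}=c_r\in K^*$ is orthogonal to $y$, hence to $G$. Therefore $e_G=p_{r-1}$. Together with Lemma 5.4, this shows that $K$ is well-centered at $e$. Formula (3.5) follows from (5.8) and Lemma 4.2. □

## 6. Proof of the Rigidity Theorem

For a commutative bilinear product $\circ$ on $E$, write $M_xy=x\circ y$. The inner product is *associative* if every $M_x$ is self-adjoint. The product is a *Jordan product* if $M_x$ always commutes with $M_{x^2}$.

We use the following facts from [6, Chapters II and III], for a Jordan product with identity $e$ and an associative inner product.

* The interior $\Omega$ of the set of squares is a symmetric cone, and $M_x$ is positive definite for $x\in\Omega$.
* $E$ is an orthogonal sum of simple ideals, on each of which the inner product is a positive multiple $a_k$ of the trace form.
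* The barrier $F_0(x)=-\langle e,\ln x\rangle=-\sum a_k\ln\det x_k$ for $\Omega$ has gradient $-x^{-1}$ and Hessian $U_x^{-1}$, where $U_x=2M_x^2-M_{x^2}$.
* The positive square root of $U_x^{-1}$ is $U_{x^{-1/2}}$, which maps $x$ to $e$.

LEMMA 6.1. *Let $F$ be admissible and $e\in K^\circ$. Suppose $E$ has a commutative bilinear product with identity $e$, the inner product is associative, and $x\circ s(x)=e$ on $K^\circ$. Then condition* (c) *of Theorem 3.6 holds.*

*Proof.* For small $u$,

$$s(e+u)=(I+M_u)^{-1}e=\sum_{k\ge0}(-M_u)^ke.$$

Since $s$ is a gradient, so is each homogeneous term. In particular $g(u)=u\circ(u\circ u^2)$ is a gradient. Euler's equation and associativity of the inner product give

$$5g(u)=\nabla\langle u,g(u)\rangle=\nabla\langle u,u^2\circ u^2\rangle=u^2\circ u^2+4g(u).$$

Thus $u^2\circ u^2=u\circ(u\circ u^2)$. Differentiating this identity,

$$4M_{u^2}M_u=M_{u\circ u^2}+M_uM_{u^2}+2M_u^3.$$

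Subtracting the adjoint equation gives $5(M_{u^2}M_u-M_uM_{u^2})=0$. So $\circ$ is a Jordan product.

On the convex set $K^\circ\cap\Omega$, the operator $M_x$ is invertible. Hence $s(x)=x^{-1}$ and $F=F(e)+F_0$ there. If $K^\circ\neq\Omega$, some segment from $e$ would stay in both sets until reaching a boundary point of one that is interior to the other. One function would then be unbounded on the segment and the other bounded. Hence $K^\circ=\Omega$. □

*Proof of Theorem 3.6.* (c) ⟹ (a), (b). By the facts above, $F$ is smooth and has center $e$. The identities (3.6) follow from (5.5).

(a) ⟹ (c). Let $u=\sum\lambda_ic_i$ be a spectral decomposition. By the Center Theorem,

$$F(e+tu)=F(e)-\sum m_i\ln(1+t\lambda_i)$$

for small $t\ge0$. Comparing coefficients of $t^3$ shows that $T(u)=\sum m_i\lambda_i^3$ is a cubic form on $E$. Define $\circ$ by requiring $\langle x\circ y,z\rangle$ to be the symmetric trilinear form with diagonal $T$. Then $\nabla T(u)=3u^2$, and (4.4) gives

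$$\Big(\sum\lambda_ic_i\Big)^2=\sum\lambda_i^2c_i.$$

For a fixed frame this holds on an open set of $\lambda$. Hence $c_i\circ c_i=c_i$, and $c_i\circ c_j=0$ for $i\neq j$. It follows that $e\circ u=u$ and $x\circ s(x)=e$, so Lemma 6.1 applies.

(b) ⟹ (c). The first identity of (3.6) is (5.1), so we may use Lemma 5.2 with $w=e$ and the $C^1$ field $v=H^{-1}e$. The second identity says $\langle e,v\rangle=\|x\|^2$. Since $L\|x\|^2=2\|e\|^2+4\theta$, equation (5.4) gives

$$\langle\dot v,H\dot v\rangle=2\|e\|^2+2\theta.$$

Differentiating $\langle v,s\rangle=\langle e,x\rangle$ gives $\langle\dot v,s\rangle=2\|e\|^2$. Therefore

$$\langle\dot v-2x,H(\dot v-2x)\rangle=6(\theta-\|e\|^2).$$

On the other hand, the first identity at $x=e$ gives $\|s(e)\|^2=\theta$, so that

$$\|s(e)-e\|^2=\|e\|^2-\theta.$$

The left sides of the last two equations are nonnegative, so both vanish. Thus $s(e)=e$ and $\dot v=2x$. From $Hx=s$ we have $\dot Hx=-2He$, and (5.3) becomes $Lv=6e$. Hence

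$$\dot v=2x,\qquad\partial_sv=2e. \tag{6.1}$$

By the first relation, $q(u)=v(u+te)-2tu-t^2e$ does not depend on $t$, provided $u+te\in K^\circ$. This defines a $C^1$ extension $q$ of $v$ to $E$, positively homogeneous of degree two. It satisfies

$$q(e+u)=e+2u+q(u),\qquad q'(u)e=2u,\qquad\|q'(u)\|=O(\|u\|).$$

At $x=e+u$, the second relation of (6.1) reads

$$2e=(2I+q'(u))\,s(e+u)=2e+2u-2H(e)u+O(\|u\|^2).$$

Hence $H(e)=I$. Define $\circ$ by $\langle x\circ y,z\rangle=-\frac12\nabla^3F(e)[x,y,z]$. Then

$$H(e+u)=I-2M_u+o(\|u\|),\qquad s(e+u)=e-u+u^2+o(\|u\|^2).$$

At $x=e+u$ we have $v=x+u+q(u)$, and so

$$e=Hv=s+Hu+Hq(u)=e-u^2+q(u)+o(\|u\|^2).$$

By homogeneity, $q(u)=u^2$. Now (6.1) says that $x\circ e=x$ and $x\circ s(x)=e$. Lemma 6.1 applies.

For the last assertion, a normal barrier with a center satisfies (a), by Lemma 5.4. So it equals $-\sum a_k\ln\det x_k$ up to a constant. Self-concordance along the lines $e+tc$, with $c$ a primitive idempotent, forces $a_k\ge1$. These are the self-scaled barriers, by the classification [9] quoted in § 2.3. Conversely, each of them satisfies (c) for the inner product $\sum a_k\operatorname{tr}(x_k\circ y_k)$. □

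## 7. Polyhedral and strictly convex cones

**7.1. Proof of the Polyhedral Theorem.** Suppose first that $e_G\in\operatorname{ri}G$ for all faces $G$. Taking $G=K$ gives $e\in K^\circ$, and taking the extreme rays gives $e\in(K^*)^\circ$.

Let $G\ne K$. The image of $K$ in $E/\operatorname{span}G$ is generated by the images of the faces $G'\supset G$ of one higher dimension. On the span of such a face, $e-e_G$ defines the same functional as $e_{G'}-e_G$. The latter is an inward normal to $G$ in $G'$, because $e_{G'}\in\operatorname{ri}G'$. Hence $e-e_G\in K^*$. So $K$ is well-centered, and (3.5) defines a barrier $F$ with center $e$. We normalize $F(e)=0$.

Since $e_G\in\operatorname{ri}G$, the cones spanned by the $e_G$ along chains of nonzero faces form a barycentric subdivision of $K$. This gives the unique representation $x=\sum\delta_G(x)e_G$. The coefficients, set to zero off the chain, are continuous and piecewise linear.

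For a maximal chain $\{0\}=G_0\subsetneq\dots\subsetneq G_n=K$, the vectors $c_i=e_{G_i}-e_{G_{i-1}}$ form both a frame and an orthogonal basis. On the corresponding piece of the subdivision, $\lambda_i=\langle c_i,x\rangle/m_i$ is linear and $F=-\sum m_i\ln\lambda_i$. In the interior of the piece,

$$H=\sum_i\lambda_i^{-2}\frac{c_ic_i^T}{m_i}=\sum_i\lambda_i^{-2}(P_{G_i}-P_{G_{i-1}}).$$

Taking the inverse square root and summing by parts gives (3.8). Its right side is continuous and positive definite throughout $K^\circ$. The locally Lipschitz map $\nabla F$ thus has a derivative that agrees almost everywhere with a continuous function. So $F$ is $C^2$, and (3.8) holds everywhere.

All weights satisfy $m_i\ge\gamma>0$. On each piece, $F/\gamma$ is therefore a sum of negative logarithms of linear forms with coefficients at least one. Such a sum is self-concordant, and by continuity its Hessian agrees with that of $F/\gamma$ on the walls of the piece inside $K^\circ$.

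Let $H_t$ be the Hessian of $F/\gamma$ along a segment $x+th$ in $K^\circ$. It is continuous and piecewise smooth. Except at finitely many $t$, it satisfies

$$\Big|\frac d{dt}\langle z,H_tz\rangle\Big|\le2\langle h,H_th\rangle^{1/2}\langle z,H_tz\rangle\qquad(z\in E).$$

Put $\rho=\langle h,H_0h\rangle^{1/2}$ and suppose $\rho<1$. Integrating with $z=h$ gives $\langle h,H_th\rangle^{1/2}\le\rho/(1-t\rho)$. Hence $F$ stays bounded for $0\le t\le1$, and $x+h\in K^\circ$. Integrating with arbitrary $z$ then gives (3.7).

Conversely, suppose $F$ is $C^2$ with center $e$. Let $G$ be a face, $p=e_G\in G$, and $x=e+p$. If $x=\sum\lambda_ic_i$ and $w=\sum\omega_ic_i$ are spectral decompositions in a common frame, then differentiating $s(x+tw)$ at $t=0^+$ gives

$$H(x)w=\sum\omega_i\lambda_i^{-2}c_i. \tag{7.1}$$

Let $y\in G$. By (3.4) and (4.1), $y$ is a positive combination of some partial sums $p_i$ of a frame. Since $\langle y,e-p\rangle=0$, each of these satisfies $\langle p_i,e-p\rangle=0$. By (3.3), listing $p$ after them produces a common frame for $x$ and $y$. In this frame $x$ has eigenvalue $2$ wherever $y$ has a nonzero eigenvalue. So (7.1) gives $H(x)y=y/4$.

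Now let $z\in K^*$ be orthogonal to $p$. Applying (3.4) and (4.1) to $-z$ writes $z$ as a positive combination of some vectors $e-p_i$ from a frame. Each of these satisfies $\langle p,e-p_i\rangle=0$. Listing $p$ before these $p_i$ produces a common frame for $x$ and $-z$. In it $x$ has eigenvalue $1$ wherever $-z$ has a nonzero eigenvalue. So $H(x)z=z$.

As $H(x)$ is symmetric, $\langle y,z\rangle=0$. Thus every exposed face containing $p$ contains $G$. All faces of a polyhedral cone are exposed, so $p\in\operatorname{ri}G$. □

**7.2. Cones over polytopes.** Let $K$ be the cone over $\{1\}\times B$, where $B\subset\mathbb R^N$ is a full-dimensional polytope, and let $e=(1,0)$. Suppose $b$ is the foot of the perpendicular from the origin to the affine hull of a nonempty face of $B$. For the corresponding face of $K$,

$$e_G=\frac{(1,b)}{1+\|b\|^2}.$$

So the condition of Theorem 3.7 says that each foot lies in the relative interior of its face. It holds for every regular polytope centered at the origin, where the feet are the centroids.

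COROLLARY 7.1. *Every combinatorial type of four-dimensional pointed polyhedral cone is realized by a cone with a barrier that has a center and is self-concordant in the $C^2$ sense.*

*Proof.* By the Koebe-Andreev-Thurston theorem, in the form given by Springborn [18], every type of three-dimensional polytope has a realization whose edges are tangent to the unit sphere, with the origin as the barycenter of the contact points. The origin is then interior. No contact point is a vertex, since otherwise all edges at that vertex would lie in one tangent plane. The feet on the edges are the contact points, and the feet on the facets are the centers of their inscribed circles. Apply Theorem 3.7. □

*Example.* Let $K=\{(t,u)\in\mathbb R\times\mathbb R^N:\|u\|_1\le t\}$, with inner product $tt'+Nu^Tu'$ and $e=(1,0)$. A proper face with $k$ extreme rays corresponds to a vector $\sigma\in\{0,\pm1\}^N$ with $k$ nonzero entries. For this face, $e_G=(k,\sigma)/(N+k)$ and $\|e_G\|^2=k/(N+k)$. Hence $\gamma=1/(4N-2)$. If $a_1\ge\dots\ge a_N$ are the numbers $|u_i|$ in order, then $F/\gamma$ equals

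$$-(2N-1)\ln(t-\|u\|_1)-\sum_{k=1}^N\frac{2N(2N-1)}{(N+k)(N+k-1)}\ln\Big(t+(N+k)a_k-\sum_{j\le k}a_j\Big).$$

Its parameter is $4N-2$, and the case $N=2$ is the function of § 2.2. By Theorem 3.6 it is not $C^3$ for $N\ge2$. For comparison, the conjugate of Güler's barrier for the $\ell_\infty$ cone is a smooth barrier for $K$ with the smaller parameter $N+1$, evaluated by univariate root-finding [13].

**7.3. Strictly convex cones.**

COROLLARY 7.2. *Let $n\ge3$, and suppose every face other than $\{0\}$ and $K$ is a ray. If $K$ has an admissible barrier with center $e$, then $K$ is a right circular cone with axis $e$. Consequently, for $N\ge2$ and $1\le p\le\infty$, the cone $\{(t,u)\in\mathbb R\times\mathbb R^N:\|u\|_p\le t\}$ has an admissible barrier with a center, for some inner product, if and only if $p\in\{1,2,\infty\}$.*

*Proof.* For a unit vector $y\in\partial K$, the Center Theorem shows that $\pi(y)=\langle e,y\rangle y$ is a component. By (3.2),

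$$\big|\,\|\pi(y)\|^2-\|\pi(y')\|^2\big|\le\|\pi(y)-\pi(y')\|^2=O(\|y-y'\|^2).$$

Hence $\langle e,y\rangle$ is constant along Lipschitz paths of unit vectors in $\partial K$. For $n\ge3$ any two such vectors are joined by a path of this kind, so $K$ is circular.

For $1<p<\infty$ this forces the $\ell_p$ ball to be an ellipsoid, so $p=2$. The case $p=2$ is a symmetric cone, and the cases $p=1,\infty$ are covered by § 7.2. □
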